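# Safe and order-optimal pod provisioning: the log-tail of the FCFS M/G/k waiting time up to universal constants

Claude

*Autonomous unpublished manuscript*

**Keywords:** Microservice resource management; Service-Level Agreement; M/G/k queue; Tail latency; Heavy tails

## Abstract

Meeting a tail-latency Service-Level Agreement (SLA) with few pods requires knowing how delay depends on the number of pods. Learning-based managers such as POBO treat this dependence as a black box. We study it for one first-come-first-served deployment with Poisson arrivals and i.i.d. service times of finite mean, that is, the M/G/k queue. We prove that the stationary waiting time satisfies $C^{-1}e^{-C\theta}\le \mathbb P(W>\tau)\le Ce^{-\theta/C}$, where $\theta$ is the root of one explicit scalar equation. The constant $C$ is large, but it is the same for every service distribution, number of pods, stable load and deadline. For every fixed waiting-time percentile, we deduce the optimal number of spare pods up to a constant factor, and we give a safe rule that attains this order. We also obtain tightness in the Halfin–Whitt regime under a first moment alone.

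## 1. Introduction

### 1.1. Motivation

A microservice operator chooses how many pods to run, and an SLA limits the fraction of requests that may be late. Guo et al. [1] identify the unknown latency–resource function as the first obstacle to making this choice. Their framework, POBO, assumes that the function has bounded norm in a kernel space. It learns the function by trying configurations, some of which may violate the SLA. We ask what the function actually is. Even for the basic model of a deployment, the M/G/k queue, this question presents three difficulties.

First, no formula is known for general service times. Even two moments of the service time do not suffice to approximate the mean wait [2].

Second, delay has several causes. It can come from a burst of arrivals, from a gradual accumulation of work, or from a few long requests that block all the spare pods. Each limit theory isolates one cause, and a given deployment need not be close to any one limit.

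Third, resource management needs bounds in both directions. An upper bound on the tail shows that a configuration is safe. Only a matching lower bound shows that it is not wasteful.

In this paper, we show that a single quantity captures all of these causes of delay in the M/G/k queue, from above and from below.

### 1.2. Related work

**Microservice resource management.** Sinan [3] predicts latency with trained models, and Erms [4] fits piecewise linear functions. POBO [1] builds on constrained kernel bandits [5] and bounds regret and cumulative violation. These methods estimate the latency–resource function empirically. They apply to more general systems than ours, but they do not identify its form.

**Asymptotics of multiserver queues.** For a fixed number of servers, light-tailed service gives exponential decay at a Lundberg-type rate [6]. For regularly varying service and non-integer load $a$, Foss and Korshunov [7] prove a principle of $k-\lfloor a\rfloor$ big jumps. The many-server regime of Halfin and Whitt [8] underlies square-root staffing [9]. In that regime, Gamarnik and Goldberg [10] prove steady-state tightness with $2+\epsilon$ service moments, and Goldberg [11] bounds the delay probability with distribution-dependent constants. Li and Goldberg [12] prove tightness with $1+\epsilon$ moments and find the decay rate for Pareto tails. They leave the case of a finite mean alone unresolved.

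**Bounds that hold in all regimes.** Li and Goldberg [13] give the first queue-length bounds that scale as $1/(1-\rho)$ for all $k$, where $\rho$ is the utilization. They assume more than two service moments and obtain polynomial tail decay. Hong [14] bounds the mean with a much smaller constant when the mean residual service time is bounded. These results allow renewal arrivals, but they are upper bounds only. We know of no earlier two-sided tail estimate that is uniform in the service distribution, $k$, the load and the deadline.

Our proof starts from the comparison with renewal processes due to [10]. The new ingredients are the exponent $\theta$ and estimates that match it for every distribution. Describing a probabilistic quantity up to universal constants by the root of one equation is in the spirit of Latała's moment formula [15].

### 1.3. Main contribution

All results concern the stationary first-come-first-served (FCFS) M/G/k queue with finite mean service time.

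- **Tail characterization:** We determine $\log(1/\mathbb P(W>\tau))$ up to universal multiplicative and additive constants. We also show that $\mathbb P(W>\tau)\to1$ uniformly as $\theta\to0$ (Theorem 1).
- **Algorithm design:** We give a rule that meets a waiting-time SLA. Its number of spare pods is optimal up to a factor depending only on the percentile, and we identify this number explicitly (Theorem 2).
- **Consequences:** For Poisson arrivals, we settle the tightness case left open in [12]. Under an exponential moment, we obtain an exponential tail bound that is uniform in $k$ and the load (Corollaries 1 and 2).

Section 2 formulates the problem and Section 3 presents the rule. Section 4 states the theorems and reduces them to lemmas, which are proved in the appendices. Section 5 gives consequences and Section 6 concludes.

## 2. Microservice resource management: a queueing approach

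A deployment has $k$ identical pods and one FCFS queue. Requests arrive as a Poisson process of rate $\lambda$. Their sizes (service times) are i.i.d. copies of $S>0$, with law $F$, independent of the arrivals. Several request types sharing the deployment correspond to a mixture $F$. We write

$$a=\lambda\mathbb ES,\qquad \rho=a/k,\qquad y=k-a,\qquad m=\lceil y\rceil=k-\lfloor a\rfloor .$$

We call $m$ the number of *spare pods*. Let $W$ be the stationary waiting time. Given a deadline $\tau\ge0$ and a level $\alpha\in(0,1)$, the problem is

$$\min_{k>a}\ k\qquad\text{s.t.}\qquad \mathbb P(W>\tau)\le\alpha. \tag{1}$$

A P90 requirement has $\alpha=0.1$. Every stable configuration pays for $\lfloor a\rfloor$ pods, so we measure efficiency by spare pods. Let $m^*(\tau,\alpha)$ be their number at the optimum of (1).

### 2.1. Queue dynamics and standard tools

If request $n$ arrives at $s_n$ and has size $S_n$, it starts at

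$$\sigma_n=\max\{s_n,\ \text{the $k$th largest of }(\sigma_j+S_j)_{j<n}\}, \tag{2}$$

where the second entry is ignored if there are fewer than $k$ earlier requests. Induction on $n$ gives the following property.

**(M)** Start times do not increase when requests are deleted, shortened, or moved earlier without changing their order. Any non-preemptive $k$-pod schedule that starts requests in arrival order starts each of them no earlier than (2).

We realize $W$ as the wait of a test request arriving at time $0$. It is the increasing limit, as $t_0\to\infty$, of this wait when arrivals before $-t_0$ are deleted [16].

Let $R$ be the equilibrium service time, with density $\mathbb P(S>r)/\mathbb ES$. For nondecreasing, absolutely continuous $\phi$ with $\phi(0)=0$,

$$\lambda\mathbb E\phi(S)=a\,\mathbb E\phi'(R). \tag{3}$$

We use five known results.

- **(T1) Maximal ergodic inequality [17].** A stationary process $f\ge0$ satisfies $\mathbb P(\sup_{u>0}u^{-1}\int_0^uf\ge x)\le\mathbb Ef(0)/x$.
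- **(T2) Lorden's inequality [18].** For positive i.i.d. $X_i$, the renewal function $U(x)=\sum_{n\ge0}\mathbb P(X_1+\dots+X_n\le x)$ is at most $x/\mathbb EX_1+\mathbb EX_1^2/(\mathbb EX_1)^2$.
- **(T3) Feige's inequality [19].** For nonnegative i.i.d. $X_i$ of finite mean, $\mathbb P(X_1+\dots+X_k\le(k+1)\mathbb EX_1)\ge1/13$.
- **(T4) Pollaczek–Khinchine formula [16].** With the same input, the stationary unfinished work of one server of speed $k$ has the law of $R_1+\dots+R_\nu$. Here the $R_i$ are copies of $R$, $\mathbb P(\nu\ge n)=\rho^n$, and all these variables are independent.
- **(T5) Poisson change of measure.** Let $\mathbb P'$ multiply a Poisson intensity $\mu$ by a bounded function $g\ge1$ that equals $1$ off a set of finite measure. Its relative entropy is $\mathrm{KL}=\int(g\log g-g+1)\,d\mu$, and every event $E$ satisfies $\mathbb P'(E)\log(1/\mathbb P(E))\le\mathrm{KL}+\log2$. The product of two such likelihood ratios has $\mathbb P$-mean $\exp\int(g_1-1)(g_2-1)\,d\mu$.

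## 3. Algorithm design

Define the *capped Lundberg exponent* $\theta=\theta(k,\tau)$ as the unique positive root of

$$\boxed{\ \rho\,\mathbb E\,e^{\theta\omega}=1,\qquad \omega=\min\Big\{\frac{R}{k\tau},\frac1m\Big\}.\ } \tag{4}$$

For $\tau=0$ we set $\omega=1/m$. By bounded convergence, $\theta$ is continuous and nondecreasing in $\tau$. It starts at $\theta_0:=m\log(1/\rho)$ and tends to infinity.

**Provisioning rule**

- **Initialization:** Set $z=C\log(C/\alpha)$, with $C$ from Theorem 1.
- **Test:** For $k=\lfloor a\rfloor+1,\lfloor a\rfloor+2,\dots$, check whether
$$\lambda\,\mathbb E\int_0^S\exp\Big(z\min\Big\{\frac r{k\tau},\frac1m\Big\}\Big)dr\le k. \tag{5}$$
- **Decision:** Use the first $k$ that passes. Denote its number of spare pods by $\hat m(\tau,\alpha)$.

By (3), the test (5) is equivalent to $\theta\ge z$. The search ends because $\theta_0\to\infty$ as $k\to\infty$. The test involves only $\lambda$ and the mean of a known function of the service time. Neither has to be measured at the configuration being tested.

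The intuition is as follows. A wait of $\tau$ corresponds to a backlog of $k\tau$ units of work. For one fast server, (T4) builds this backlog from a geometric number of pieces $R_i$, and a single piece can supply all of it. With $k$ pods, one request blocks only one pod, and $m$ pods must be blocked before the others are overloaded. Equation (4) therefore lets each piece supply at most a fraction $1/m$ of the backlog.

## 4. Theoretical analysis

We make one assumption on the model of Section 2.

**Assumption 1.** $\mathbb ES<\infty$ and $k>a$.

**Theorem 1.** *There is a universal constant $C\ge e$ such that the following hold for every FCFS M/G/k queue satisfying Assumption 1 and every $\tau\ge0$.*

*(i) The waiting time satisfies*
$$C^{-1}e^{-C\theta}\le\mathbb P(W>\tau)\le Ce^{-\theta/C}. \tag{6}$$

*(ii) For each $\delta>0$ there is $\vartheta_\delta\in(0,1]$, depending only on $\delta$, such that $\theta<\vartheta_\delta$ implies $\mathbb P(W>\tau)\ge1-\delta$.*

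To describe the optimum of (1), let $m^\circ$ be the least integer $m\ge1$ with

$$m^2\ge a\,\mathbb E\min\Big\{1,\frac{mR}{(\lfloor a\rfloor+m)\tau}\Big\}, \tag{7}$$

where the minimum is $1$ if $\tau=0$.

**Theorem 2.** *For every $\lambda$, every $F$ with finite mean, every $\tau\ge0$ and every $\alpha\in(0,1)$, the rule of Section 3 is feasible for (1), and*
$$c_\alpha m^\circ\le m^*(\tau,\alpha)\le\hat m(\tau,\alpha)\le C'\log(2/\alpha)\,m^\circ .$$
*Here $C'$ is universal and $c_\alpha>0$ depends only on $\alpha$. Moreover, there is a universal integer $J$ such that $\hat m(J\tau,\alpha)\le J\,m^*(\tau,\alpha)$ for all $\alpha\le1/2$.*

Condition (7) is square-root staffing applied to part of the load. Requests much longer than $k\tau/m$ count in full, and shorter ones count in proportion to their length.

**Remark 1.** Some factor in the exponent of (6) is necessary. At $\tau=0$ we have $\mathbb P(W>0)=e^{-\theta}$ when $k=1$. In contrast, the Halfin–Whitt limit for M/M/k [8] equals $e^{-(1/2+o(1))\theta}$ for large $\theta$. Our constants are not optimized: the proof gives the upper exponent $2^{-18}\theta$. The theorems determine orders of magnitude and are not numerical approximations.

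Both $\theta$ and $\mathbb P(W>\tau)$ are right-continuous at $\tau=0$, so we prove Theorem 1 for $\tau>0$. Set

$$b=\frac{k\tau}m,\quad \gamma=\frac\theta{k\tau},\quad h=\gamma b=\frac\theta m,\quad \tilde S=S\wedge b,\quad\tilde R=R\wedge b,\quad p=\mathbb P(R>b).$$

Equations (3) and (4) give

$$a\,\mathbb E(e^{\gamma\tilde R}-1)=y,\qquad ap(e^h-1)\le y,\qquad a\,\mathbb E\tilde R\le y/\gamma, \tag{8}$$

$$\lambda\mathbb E\tilde S=a(1-p),\qquad\lambda\mathbb E\tilde S^2\le2a\,\mathbb E\tilde R. \tag{9}$$

We will often use that $y\ge m/2$ whenever $y\ge1/2$.

### 4.1. Upper bound on the violation probability

Short deadlines are handled by the probability of waiting at all.

**Lemma 1.** $\mathbb P(W>0)\le2e^{-\theta_0/4}$.

Let $K=2^{16}$. If $\theta<K(1+\theta_0)$, Lemma 1 gives $\mathbb P(W>\tau)\le3e^{-\theta/(4K)}$. For the rest of this subsection we assume

$$\theta\ge K(1+\theta_0). \tag{10}$$

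Then $1/\rho\le e^{h/K}$. Hence (8) and convexity yield

$$p\le\frac{e^{h/K}-1}{e^h-1}\le\frac14,\qquad kp\le\frac{ye^{h/2}}{e^h-1}\le\frac y{e^{h/2}-1}. \tag{11}$$

Let $N=N_1+\dots+N_k$ be a sum of independent stationary renewal counting processes with interval law $F$. Let $A$ be an independent Poisson process of rate $\lambda$. By Lemma 8(a) below, it suffices to bound the probability that $N(t+\tau)\le A(t)$ for some $t\ge0$.

Let $R_i(u)$ be the time from $u$ to the next epoch of $N_i$. These are independent stationary processes whose marginal law is that of $R$. Define

$$L(u)=\#\{i:R_i(u)>b\},\qquad Y(u)=\sum_{i=1}^k\big(R_i(u)\wedge b\big).$$

List the renewal intervals that begin after time $0$ as $S_1,S_2,\dots$, in order of their beginnings. They are i.i.d. with law $F$ and independent of $A$. The process $Y$ decreases at rate $k-L$ and jumps by $\tilde S_j$ at the $j$th epoch. Therefore

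$$ku=\int_0^uL+\sum_{j\le N(u)}\tilde S_j+Y(0)-Y(u).$$

Put $M(t)=\sum_{j\le A(t)}\tilde S_j-a(1-p)t$. If $N(u)\le A(t)$ with $u=t+\tau$, subtracting the means gives

$$(1-p)(k\tau+yt)\le\underbrace{\int_0^u(L-kp)}_{\text{long requests}}+\underbrace{M(t)}_{\text{arriving work}}+\underbrace{Y(0)-Y(u)}_{\text{residual work}}. \tag{12}$$

By (11), one of the three terms is at least $(k\tau+yt)/4$. Also $k\tau+yt\ge\max\{mb,yu\}$. The next three lemmas treat the terms in turn.

**Lemma 2.** *Under (10),* $\ \mathbb P\big(\exists u>0:\int_0^u(L-kp)\ge yu/4\big)\le e^{-\theta/128}$.

**Lemma 3.** $\mathbb P\big(\exists t\ge0:M(t)\ge(k\tau+yt)/4\big)\le e^{-\theta/16}$.

**Lemma 4.** *Under (10),* $\ \mathbb P\big(\exists u\ge0:Y(0)-Y(u)\ge\max\{mb,yu\}/4\big)\le C_1e^{-\theta/K}$, *with $C_1$ universal.*

Adding these three bounds proves the upper bound in (6).

### 4.2. Lower bound on the violation probability

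**Lemma 5.** *If $y\ge1/2$, then $\mathbb P(W>\tau)\ge2^{-26}e^{-3328\,\theta}$.*

**Lemma 6.** *If $y<1/2$, then $\mathbb P(W>\tau)\ge(1-27y/\theta')e^{-9\theta'}$ for every $\theta'\ge\theta$.*

**Lemma 7.** *Along any sequence of systems and deadlines with $\theta\to0$ and $\inf y>0$, we have $\mathbb P(W>\tau)\to1$.*

Lemma 5, together with Lemma 6 at $\theta'=\theta+27$, proves the lower bound in (6).

Suppose that part (ii) fails. Then some sequence has $\theta\to0$ and $\mathbb P(W>\tau)<1-\delta$. Along a subsequence, either $\inf y>0$ or $y\to0$. The first case contradicts Lemma 7. The second contradicts Lemma 6 at $\theta'=\theta+\sqrt y$. This completes the proof of Theorem 1. ∎

### 4.3. Resource usage bound

We now prove Theorem 2. By (6), $\theta\ge z$ implies $\mathbb P(W>\tau)\le\alpha$. So the rule is feasible and $m^*\le\hat m$.

Let $\Psi(m)=a\,\mathbb E\omega$, evaluated at $k=\lfloor a\rfloor+m$. This function is nonincreasing, and (7) reads $m\ge\Psi(m)$.

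For the upper bound, take $m=\lceil4z\rceil m^\circ$. Then $z\omega\le1$ and $y\ge m/2$, so

$$a\,\mathbb E(e^{z\omega}-1)\le2z\Psi(m)\le2zm^\circ\le y.$$

Thus this $m$ passes the test, and $\hat m\le\lceil4z\rceil m^\circ$.

For the lower bound, Theorem 1(ii) shows that the optimal configuration has $\theta\ge\vartheta:=\vartheta_{(1-\alpha)/2}$. Hence

$$m^*\ge y=a\,\mathbb E(e^{\theta\omega}-1)\ge\vartheta\,\Psi(m^*).$$

It follows that $\lceil m^*/\vartheta\rceil$ satisfies (7), so $m^\circ\le2m^*/\vartheta$.

Finally, let $\alpha\le1/2$. By both parts of Theorem 1, the optimal configuration has

$$\theta\ge\max\{\vartheta_{1/4},\ C^{-1}\log(1/(C\alpha))\}\ge z/J$$

for a universal integer $J$. Replacing $(m,\tau)$ by $(Jm,J\tau)$ divides $\omega$ by at least $J$ and does not increase $\rho$. It therefore multiplies $\theta$ by at least $J$, and the new configuration passes the test. ∎

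### 4.4. A key property

Both directions rest on comparing the queue with pods that never idle. The following lemma is a waiting-time form of the bounds of Gamarnik and Goldberg [10].

View the input as a Poisson process of points $(s,x)$, arrival time and size, with intensity $\lambda\,ds\,F(dx)$. For $t>0$, let

$$D_t=\{(s,x):s\le0,\ s+x>-t\}.$$

Call a point of $D_t$ *old* if $s\le-t$, and *new* otherwise.

**Lemma 8 (A key property).**

*(a)* $\mathbb P(W>\tau)\le\mathbb P(\exists t\ge0:N(t+\tau)\le A(t))$.

*(b) Let $(\lambda',F')$ be any input with finite load $a'$, possibly above $k$. Suppose that under $\mathbb P'$ the new points have intensity $\lambda'ds\,F'(dx)$, and the old points have $\kappa$ times this intensity. Then*
$$\mathbb P'(W>\tau)\ge\mathbb P(\mathrm{Poisson}(\kappa a')\ge k)\ \mathbb P(X_1+\dots+X_k\le t).$$
*Here the $X_i$ are i.i.d. with mean $(t+\tau)/a'$. Each is a sum of $N_i'(t+\tau)$ independent exponential variables of rate $\lambda'$, where $N_i'$ is an independent stationary renewal process with interval law $F'$.*

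Lemma 5 applies part (b) to a temporary overload whose relative entropy is $O(\theta)$. Lemma 7 applies it to overloads on many different time scales, whose mixture is nearly indistinguishable from the true input.

## 5. Consequences and extensions

**The Halfin–Whitt regime.** Here the exponent has a simple limit.

**Corollary 1.** *Fix $F$ with finite mean, and let $\lambda\to\infty$ with $(k-a)/\sqrt a\to\beta>0$. For $x>0$, set*
$$\theta_\infty(x)=\frac{\beta^2}{\mathbb E\min\{\beta R/x,1\}}.$$
*Every limit point of $\mathbb P(\sqrt a\,W>x)$ lies between $C^{-1}e^{-C\theta_\infty(x)}$ and $Ce^{-\theta_\infty(x)/C}$. In particular, $\sqrt a\,W$ is tight, and so is the number of waiting requests divided by $\sqrt a$.*

*Proof.* With $\tau=x/\sqrt a$, we have $\sqrt a\,\omega\to\min\{R/x,1/\beta\}$ boundedly. Hence $a\,\mathbb E(e^{s\omega}-1)/y\to s/\theta_\infty(x)$ for each $s>0$, and so $\theta\to\theta_\infty(x)$. Now apply (6), and note that $\theta_\infty(x)\to\infty$ as $x\to\infty$. By the distributional Little law [20], the number waiting is mixed Poisson with parameter $\lambda W$, which gives the last claim. ∎

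For Pareto service of index $\nu\in(1,2)$, the exponent has order $\beta^{3-\nu}x^{\nu-1}$ for large $x$, in agreement with [12].

**Moment conditions.** Lower bounds on $\theta$ turn (6) into exponential tail bounds on the scale $1/(k-a)$ studied in [13].

**Corollary 2.** *If $\mathbb ES^2<\infty$, then $\theta\ge\min\{y\tau/(2\mathbb ER),\,m\}$. If $\mathbb Ee^{R/r_0}\le2$, then for all $k>a$ and $\tau\ge0$,*
$$\mathbb P(W>\tau)\le Ce^{-(k-a)\tau/(Cr_0)}.$$

*Proof.* Let $\tau>0$. For $s\le m$ we have $a\,\mathbb E(e^{s\omega}-1)\le2sa\,\mathbb E\omega\le2s\,\mathbb ER/\tau$, which gives the first claim. For $s=y\tau/r_0$, convexity gives $a\,\mathbb E(e^{s\omega}-1)\le a(y/k)\,\mathbb E(e^{R/r_0}-1)\le y$. Thus $\theta\ge s$. ∎

**Response times.** A request's size is independent of its wait, so $\mathbb P(W+S>\tau)=\int\mathbb P(W>\tau-x)\,F(dx)$. Theorem 1 bounds the integrand on both sides for $x\le\tau$. The remaining part, $\mathbb P(S>\tau)$, is a floor that no number of pods removes. This is consistent with the plateau observed in [1].

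## 6. Conclusion

For the FCFS M/G/k queue, one scalar equation determines the logarithm of the waiting-time tail up to universal constants. It yields a safe provisioning rule whose number of spare pods has optimal order at every fixed percentile. Obtaining practical constants remains open, as do two-sided bounds for non-Poisson arrivals and for networks of deployments.

## Appendix A. Proof of the key property

**Part (a).** Delete arrivals before $-t_0$, and extend the $N_i$ to stationary processes on the whole line. Consider the following schedule. At each epoch of $N_i$, the oldest waiting request starts on pod $i$, and its size is the renewal interval that begins there. If no request is waiting, that interval is unused.

Whether an interval is used is determined by the arrivals, the residual times at $-t_0$, and the intervals that began earlier. So the assigned sizes are i.i.d. with law $F$ and independent of the arrivals. By (M), the test request waits at least as long in this schedule as under (2).

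Suppose it has not started by time $\tau$. Let $-t$ be the last arrival time up to $0$, counting the test request, at which nobody was already waiting. Every epoch in $(-t,\tau]$ then starts a request that arrived in $[-t,0)$. Hence $N(-t,\tau]\le A[-t,0)$.

Reverse $N$ about $\tau$ and $A$ about $0$. This preserves their joint law. Endpoints do not matter, because almost surely no epoch falls at $0$, at $\tau$, or at an arrival time. Letting $t_0\to\infty$ proves (a).

**Part (b).** The number of old points is Poisson with mean $\kappa a'$. Given this number, their overshoots $s+x+t$ are i.i.d. with the equilibrium law of $F'$.

If there are at least $k$ old points, keep $k$ of them chosen at random, and delete all other requests that arrive by $-t$. The retained ones start on arrival. Move all new arrivals back to time $-t$. By (M), these changes do not increase $W$.

Now draw the size of each new request when it starts. Until the new requests run out, the times after $-t$ at which pods become free are the epochs of $N'=\sum_iN_i'$. The number of new requests is an independent variable $A'(t)$, where $A'$ is a Poisson process of rate $\lambda'$. The test request waits longer than $\tau$ if $N'(t+\tau)\le A'(t)$. This event says that the first $N'(t+\tau)$ interarrival times of $A'$ sum to at most $t$. That sum has the law of $X_1+\dots+X_k$. ∎

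## Appendix B. Proof of the upper bound in Theorem 1

Write $\varphi(x)=e^x-1-x$. Comparing power series gives $\varphi(x)\le\frac x2(e^x-1)$ for $x\ge0$.

### B.1. Proof of Lemma 1

We use the balance argument that underlies the Hardy–Littlewood maximal inequality. Let $Q$ be the number of requests present at time $0$, so that $\{W>0\}=\{Q\ge k\}$. Let $Z$ count the points with $s\le0<s+x$. Then $Z\le Q$, and $Z$ is Poisson with mean $a$.

By Little's law, the mean number of busy pods is $a$. Therefore

$$\mathbb E(k-Z)=y=\mathbb E(k-Q)^+\le\mathbb E[k-Z;\,Q<k].$$

This gives $\mathbb E[Z-k;\,Q\ge k]\ge0$. With $\eta=\log(1/\rho)$,

$$\mathbb P(Q\ge k)\le\mathbb E[1+\eta(Z-k);\,Q\ge k]\le\mathbb Ee^{\eta(Z-k)}=e^{y-k\eta}\le e^{-\eta y/2}.$$

The last step uses $\eta\ge2y/(k+a)$. If $y\ge1/2$, the bound is at most $e^{-\theta_0/4}$. If $y<1/2$, then $\theta_0<\log2$ and the lemma is trivial. ∎

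### B.2. Proof of Lemma 2

The process $L$ is stationary with Binomial$(k,p)$ marginals.

Suppose $y\ge1/2$ and put $\eta=h/8$. By Jensen's inequality, on the event in question some running average of $e^{\eta(L-kp)}$ is at least $e^{\eta y/4}$. By (T1), its probability is at most $\exp(kp\,\varphi(\eta)-\eta y/4)$. Convexity and (11) give

$$kp\,\varphi(\eta)\le\frac\eta2\,y\,\frac{e^{h/8}-1}{e^{h/2}-1}\le\frac{\eta y}8.$$

So the probability is at most $e^{-hy/64}\le e^{-\theta/128}$.

If $y<1/2$, then $h=\theta$. Applying (T1) to $L$ itself gives the bound $4kp/y\le4/(e^{\theta/2}-1)$. This is at most $e^{-\theta/128}$ because $\theta\ge K$. ∎

### B.3. Proof of Lemma 3

Put $\eta=\gamma/4$. By (3), convexity and (8),

$$\lambda\mathbb E\varphi(\eta\tilde S)=\eta a\,\mathbb E[e^{\eta R}-1;\,R\le b]\le\eta y/4.$$

Since $M$ is a centered compound Poisson process, $\exp(\eta(M(t)-yt/4))$ is a positive supermartingale started at $1$. It reaches $e^{\eta k\tau/4}=e^{\theta/16}$ with probability at most $e^{-\theta/16}$. ∎

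### B.4. Proof of Lemma 4

**Case 1: $\theta\ge8k\log(1/\rho)$.** The event implies $Y(0)\ge k\tau/4$. By (4), $\mathbb Ee^{\gamma Y(0)}=\rho^{-k}$. So the probability is at most $\rho^{-k}e^{-\theta/4}\le e^{-\theta/8}$.

**Case 2: $\theta<8k\log(1/\rho)$.** Comparing with (10) gives $m<k/2$. Hence $\rho>1/2$ and $k\log(1/\rho)\le2y$. It follows that $K\le\theta<16y$. Together with (8), we obtain

$$y\ge m/2,\qquad h<16,\qquad k\,\mathbb E\tilde R\le2mb/h.$$

We first bound one increment. Fix $u\le u'$ and $\ell\ge\min\{u'-u,b\}$. Let $\Delta=(R_1(u)\wedge b)-(R_1(u')\wedge b)$. Residual times decrease at unit rate, so $\Delta\le\ell$. Stationarity gives $\mathbb E\Delta=0$ and

$$\mathbb E\Delta^2=2\,\mathbb E[(R_1(u)\wedge b)\Delta]\le2\ell\,\mathbb E\tilde R.$$

Using $e^x\le1+x+x^2$ for $x\le1$ and independence of the pods,

$$\mathbb Ee^{\eta(Y(u)-Y(u'))}\le\exp(4\eta^2\ell mb/h)\qquad\text{for }0\le\eta\ell\le1. \tag{13}$$

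Next we use dyadic chaining. Fix $n\ge0$. The increment of level $0$ is $Y(0)-Y(nb)$. For $j\ge1$, the increments of level $j$ are the decreases of $Y$ across the $2^j$ dyadic subintervals of $[nb,(n+1)b]$. Give level $j$ the threshold

$$x_{n,j}=2^{-7}mb\,(n+2)\,2^{-j/4}.$$

Apply (13) with $\ell=2^{-j}b$ and $\eta=2^{-9}h\,2^{3j/4}/b$. This is allowed because $h<16$. A given increment exceeds its threshold with probability at most

$$\exp\big(-2^{-16}\theta(n+2)2^{j/2}+2^{-16}\theta\,2^{j/2}\big)=\exp\big(-(\theta/K)(n+1)2^{j/2}\big).$$

Since $\theta/K\ge1$, the probability that any threshold is exceeded is at most $C_1e^{-\theta/K}$, where

$$C_1=\sum_{n,j\ge0}2^je^{1-(n+1)2^{j/2}}<\infty.$$

Suppose that no threshold is exceeded. At a dyadic point $u\in[nb,(n+1)b)$, the difference $Y(0)-Y(u)$ is a sum of at most one increment from each level. By right-continuity, every $u$ in this interval satisfies

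$$Y(0)-Y(u)\le\sum_{j\ge0}x_{n,j}<\frac{mb(n+2)}{16}\le\frac{mb+ynb}8\le\frac{\max\{mb,yu\}}4.$$

So the event in the lemma does not occur. ∎

## Appendix C. Proof of the lower bound in Theorem 1

### C.1. Proof of Lemma 5

Define

$$H(x)=\frac1x\int_0^xe^{\gamma(r\wedge b)}dr,\qquad g=1+8(H-1).$$

By (3) and (8), $\lambda\mathbb E[S(H(S)-1)]=y$. Also $1\le g(x)\le H(x)^8\le e^{8\gamma(x\wedge b)}$.

Let $\mathbb P'$ multiply the intensity on $D_b$ by $g(x)$. The corresponding input $\lambda'F'(dx)=\lambda g(x)F(dx)$ has load

$$a'=a+8y\ge a+4m\ge k+1+2m\ge(k+1)(1+\tau/b).$$

The last step uses $\tau/b=m/k$.

Apply Lemma 8(b) with $t=b$ and $\kappa=1$. Its first factor is at least $1/2$, because $a'\ge k$ and Poisson$(k)$ has median $k$. Its second factor is at least $1/13$ by (T3), because $(k+1)\mathbb EX_1\le b$. Thus $\mathbb P'(W>\tau)\ge1/26$.

For a given size $x$, the section of $D_b$ has length $x+b$. We use $g\log g-g+1\le(g-1)\log g$ and $(S+b)\tilde S\le2bS$ to get

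$$\mathrm{KL}\le64\gamma\lambda\,\mathbb E[(S+b)\tilde S(H(S)-1)]\le128\gamma by\le128\theta.$$

By (T5), $\log(1/\mathbb P(W>\tau))\le26(128\theta+\log2)$. ∎

### C.2. Proof of Lemma 6

Increasing $\tau$ does not increase $\mathbb P(W>\tau)$, and it moves $\theta$ continuously to infinity. So it suffices to treat $\theta'=\theta$.

Here $m=1$, $b=k\tau$ and $h=\theta$. Put $\varepsilon=y/\theta$. We may assume $\varepsilon\le1/8$, since otherwise the bound is negative. By (8) and (9),

$$ap\le\varepsilon,\qquad\lambda\mathbb E\tilde S\ge k-\tfrac58\ge\tfrac38k,\qquad\lambda\mathbb E\tilde S^2\le2\varepsilon b. \tag{14}$$

**Step 1: a large backlog has probability at least $e^{-9\theta}$.** Let $t=8b$, and let $V$ be the unfinished work at time $0$. It is at least that of a single server of speed $k$.

Let $n^*$ be the first $n$ with $\tilde R_1+\dots+\tilde R_n\ge t$. By (T4), $\mathbb P(V\ge t)\ge\mathbb E\rho^{n^*}$. By (4), $\rho e^{\gamma\tilde R}$ has mean one, so we may use it to tilt the law of each step. Writing $\hat{\mathbb E}$ for the tilted expectation,

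$$\mathbb E\rho^{n^*}=\hat{\mathbb E}\,e^{-\gamma(\tilde R_1+\dots+\tilde R_{n^*})}\ge e^{-\gamma(t+b)}=e^{-9\theta}.$$

**Step 2: the backlog causes waiting.** Condition on the input up to time $0$, with $V\ge t$. Shorten each request arriving in $(0,t]$ to size $\tilde S$. By (M), this does not increase the wait of a test request arriving at $t$.

Let $u=t+\tau$. Let $X$ be the total size of the shortened requests. Let $X^{\rm res}$ be the total size of those among them that are in service at time $u$.

Work present at time $0$ uses at least $t$ units of pod time in $[0,u]$. Indeed, it occupies at least one pod until it is finished. If the test request waits at most $\tau$, all shortened requests have started by $u$. In that case

$$X\le ku-t+X^{\rm res}=(k-1)t+b+X^{\rm res}.$$

By (14), $\mathbb EX\ge(k-1)t+3b$. So either $X\le\mathbb EX-b$ or $X^{\rm res}\ge b$.

The first event has probability at most $16\varepsilon$, because $\operatorname{Var}X=\lambda t\,\mathbb E\tilde S^2\le16\varepsilon b^2$.

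For the second event, let $U$ be the renewal function of $\tilde S$. A request's size is independent of its start time and its pod. On one pod, $n+1$ starts in an interval of length $x$ require the first $n$ of these sizes to sum to at most $x$. Hence the expected number of shortened requests that start on that pod in $(u-x,u]$ is at most $U(x)$. By (T2) and (14),

$$\mathbb EX^{\rm res}\le k\,\mathbb E[\tilde S\,U(\tilde S)]\le\frac{2k\,\mathbb E\tilde S^2}{\mathbb E\tilde S}\le11\varepsilon b.$$

Thus the second event has probability at most $11\varepsilon$.

The test request therefore waits longer than $\tau$ with conditional probability at least $1-27\varepsilon$. Step 1 and stationarity complete the proof. ∎

## Appendix D. Proof of Lemma 7

All limits in this appendix are taken along the given sequence.

### D.1. Choice of time scales

Define $v(t)=\lambda\mathbb E[S\min\{S/t,1\}]$. This function is continuous, nonincreasing, at most $a$, and tends to $0$ as $t\to\infty$. Also $t\,v(t)$ is nondecreasing. By (3), $a\,\mathbb E\min\{R/t,1\}\le v(t)$.

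Once $\theta\le1$, (8) gives $y\le2\gamma a\,\mathbb E\tilde R\le2\theta v(b)/m$. Since $y/m$ is bounded away from zero, $v(b)/m^2\to\infty$.

Fix $B>0$ and an integer $n$. Choose $b<t_1<\dots<t_n$ so that, with $v_j=v(t_j)$, the numbers

$$v(b),\ v_1,\ \dots,\ v_n,\ m^2$$

form a geometric progression. Its ratio tends to $0$. Consequently

$$v_j=o(a),\qquad m=o(\sqrt{v_j}),\qquad v_j\to\infty,\qquad k\sim a,\qquad t_{j+1}/t_j\to\infty.$$

Let $g_j(x)=1+Bv_j^{-1/2}\min\{x/t_j,1\}$, which is eventually at most $2$. Let $\mathbb P_j$ multiply the intensity of the new points of $D_{t_j}$ by $g_j$, and that of the old points by $\kappa g_j$, where $\kappa=1+B/\sqrt a$.

### D.2. Each overload causes a long wait

Fix $j$, and write $t=t_j$, $v=v_j$ and $u=t+\tau$. We have $k\tau=mb\le mt$, so $u\sim t$. The input $\lambda g_j(x)F(dx)$ has load $a'=a+B\sqrt v\sim a$. We estimate the two factors in Lemma 8(b).

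Eventually $\kappa a'\ge k+B\sqrt a$. By Chebyshev's inequality, the first factor is at least $1-(1+o(1))/B^2$.

For the second factor, the mean satisfies

$$\mathbb E\sum_iX_i=\frac{ku}{a'}\le\frac{(a+2m)t}{a'}=t-(B-o(1))\frac{t\sqrt v}a.$$

To bound the variance, let $S'$ have law $F'$ and equilibrium variable $R'$. Put $\mu=1/\mathbb ES'$ and $q=\mathbb E\min\{R'/u,1\}$. By (3),

$$q\le2v/a'\to0,\qquad\mathbb E(S'\wedge u)\ge(1-q)/\mu,\qquad\mathbb E(S'\wedge u)^2\le2uq/\mu.$$

The renewal function $U'$ of $S'$ is at most that of $S'\wedge u$. Counting pairs of epochs and applying (T2),

$$\mathbb E[N_1'(u)(N_1'(u)+1)]=2\mu\int_0^uU'(x)\,dx\le(\mu u)^2\Big(1+\frac{5q}{(1-q)^2}\Big).$$

The left side equals $\lambda'^2\,\mathbb EX_1^2$, while $\mu u=\lambda'\,\mathbb EX_1$. Therefore

$$\operatorname{Var}\sum_iX_i\le k\Big(\frac u{a'}\Big)^2\frac{5q}{(1-q)^2}\le(10+o(1))\frac{t^2v}{a^2}.$$

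Chebyshev's inequality and Lemma 8(b) now give

$$\mathbb P_j(W\le\tau)\le(11+o(1))/B^2. \tag{15}$$

### D.3. The mixture is close to the true input

We use the second-moment method for mixtures, familiar from hypothesis testing. Write the intensity multiplier of $\mathbb P_j$ as $1+f_j$. Then $0\le f_j\le B(\xi_j+2\zeta_j)$, where

$$\xi_j=v_j^{-1/2}\min\{x/t_j,1\}\,\mathbf 1_{D_{t_j}},\qquad\zeta_j=a^{-1/2}\,\mathbf 1\{s\le-t_j<s+x\}.$$

Take inner products with respect to $\lambda\,ds\,F(dx)$. Since $(x+t_i)\min\{x/t_i,1\}\le2x$,

$$\langle\xi_i,\xi_j\rangle\le2\sqrt{v_j/v_i}\qquad(i\le j).$$

For a given size $x$, the support of $\zeta_j$ has length $x$. Hence $\|\zeta_j\|=1$ and $\langle\xi_i,\zeta_j\rangle\le\sqrt{v_i/a}$ for all $i,j$. For $i<j$ we eventually have $t_j\ge2t_i$, so

$$\langle\zeta_i,\zeta_j\rangle=\frac\lambda a\,\mathbb E(S-t_j+t_i)^+\le\frac{v_i}a.$$

Thus $\|f_j\|^2\le12B^2$, and $\langle f_i,f_j\rangle\to0$ for $i\ne j$.

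By (T5), the likelihood ratio of $n^{-1}\sum_j\mathbb P_j$ with respect to $\mathbb P$ has variance at most $e^{12B^2}/n+o(1)$. The Cauchy–Schwarz inequality and (15) yield

$$\limsup\mathbb P(W\le\tau)\le\frac{11}{B^2}+\frac{e^{6B^2}}{\sqrt n}.$$

Letting $n\to\infty$ and then $B\to\infty$ proves the lemma. ∎
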